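# SHARP DIMENSION BOUNDS FOR THE ADJACENT-CONE CRITERION FOR GENERALIZED ASYMPTOTIC EPIDERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tung gave a criterion, in terms of the adjacent cone, for a point to belong to a generalized second-order asymptotic contingent epiderivative. We study how few points this criterion may detect. Let $\mathbb R^n$, $n\ge2$, be ordered by a closed, convex, pointed cone with nonempty interior. Consider closed free-disposal sets whose minimal points include a nonempty open part of the boundary, and thus have dimension $n-1$. For polyhedral cones with $n\ge3$, the least possible Hausdorff dimension of the detected set is exactly $1$. For the Lorentz cone it is exactly $\min\{1,(n-2)/2\}$, hence $1/2$ for three objectives. For every cone it is at most $1$. For the Lorentz cone, the same test with the contingent cone may detect only countably many points. All these cases occur for epiderivatives of Lipschitz set-valued maps.

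**Mathematics Subject Classification.** 49J53, 90C29, 28A78.

*Keywords.* Asymptotic contingent epiderivative, adjacent cone, free disposal, proper efficiency, Hausdorff dimension.

## 1. INTRODUCTION

The values of a generalized epiderivative are the minimal points of sections of a tangent set. This idea is due to Chen and Jahn [5]. It was carried to second order by Jahn *et al.* [9], and to the asymptotic second-order tangent cone by Tung [11]. The sections are closed sets $E$ with the free disposal property $E+C\subseteq E$ (see [10]), where $C$ is the ordering cone. In Proposition 3.8 of [11], Tung used this property to recognize a point $y\in E$ as minimal through the condition
$$T^\flat(E,y)\cap(-C)=\{0\},\tag{1.1}$$
where $T^\flat$ is the adjacent cone.

With the larger contingent cone in place of $T^\flat$, condition (1.1) is the proper efficiency of Borwein [2]. Arrow *et al.* [1] proved for compact convex sets that properly efficient points are dense among efficient ones, and Henig [8] obtained a nonconvex density theorem. Such theorems give a topological converse to the criterion. They do not exclude that only countably many points are detected, and we know of no earlier dimension bound for either test.

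The closest quantitative results belong to real analysis. For an everywhere differentiable function of several variables, Buczolich [3] showed that the preimage of an open set under the gradient is empty or has positive length. Zelený [12] showed that it can have dimension one. Deville and Matheron [6] constructed differentiable almost everywhere solutions of the eikonal equation by forcing a sequence of gradients to converge. Caffarelli and Crandall [4] studied that equation outside sets of zero length. Condition (1.1), in contrast, involves single one-sided directional derivatives of a Lipschitz function.

We consider sets $E\subseteq\mathbb R^n$ whose minimal points include a nonempty open part of the boundary, and obtain the following values.

| Closed, convex, pointed, solid cone | Least Hausdorff dimension of the set where (1.1) holds |
|---|---|
| polyhedral, $n\ge3$ (for example $\mathbb R^n_+$) | $1$ |
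| Lorentz, $n=2$ | $0$ |
| Lorentz, $n=3$ | $1/2$ |
| Lorentz, $n\ge4$ | $1$ |
| arbitrary | at most $1$ |

Thus, however many objectives there are, the criterion may see only a one-dimensional part of an efficient hypersurface. The choice of the adjacent cone in [11] nevertheless matters. In our setting (1.1) always holds at uncountably many points, whereas for the Lorentz cone the Borwein-proper points may be countable.

Section 2 rewrites (1.1) in terms of a Lipschitz function and gives two lemmas on Hausdorff content. The lower bounds are proved in Section 3, and the matching examples are built in Section 4. Section 5 transfers both to epiderivatives.

## 2. PRELIMINARIES

Throughout, $Y=\mathbb R^n$, $d=n-1\ge1$, and $C\subseteq Y$ is a closed, convex, pointed cone with nonempty interior. The Euclidean norm is $|\cdot|$, and $B(x,R)$ is an open ball. An *upper set* is a closed set $E$ with $\emptyset\ne E\ne Y$ and $E+C\subseteq E$. Its set of minimal points is $\operatorname{Min}_CE=\{y\in E\mid (y-C)\cap E=\{y\}\}$.

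**Definition 2.1** (see [11]). The adjacent cone $T^\flat(E,y)$ consists of all $w$ with $\operatorname{dist}(y+tw,E)/t\to0$ as $t\downarrow0$. The contingent cone $T(E,y)$ is defined with the lower limit instead. The interior cone $IT(E,y)$ consists of all $w$ such that $y+tw'\in E$ for all small $t>0$ and all $w'$ near $w$.

We write $\operatorname{Adj}E$ for the set of $y\in E$ satisfying (1.1).

Choose $e\in\operatorname{int}C$ and a linear form $\varphi$, positive on $C\setminus\{0\}$, with $\varphi(e)=1$. In suitable linear coordinates, $Y=\mathbb R^d\times\mathbb R$, $e=(0,1)$, $\varphi$ is the last coordinate, and
$$-C=\{(v,r)\mid r\le-\sigma(v)\}.$$
Here $\sigma$ is sublinear and $\kappa^{-1}|v|\le\sigma(v)\le\kappa|v|$ for some $\kappa\ge1$. The Lorentz cone corresponds to $\sigma=|\cdot|$. The upper sets are exactly the epigraphs of the functions $g:\mathbb R^d\to\mathbb R$ whose *defect*
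$$\delta(a,b):=\sigma(b-a)+g(b)-g(a)$$
is nonnegative. Such a function is $\kappa$-Lipschitz, and
$$\delta(a,b)\le2\kappa|a-b|,\qquad \delta(a,b)\le\delta(a,p)+\delta(p,b),\tag{2.1}$$
with equality in the second relation for $p\in[a,b]$.

Call $v\neq0$ *steep* at $a$ if $\delta(a,a+tv)=o(t)$ as $t\downarrow0$. Let $A\subseteq\mathbb R^d$ be the set of points with no steep direction.

**Lemma 2.2.** *Let $E=\operatorname{epi}g$ be an upper set. Then $(a,g(a))$ is minimal if and only if $\delta(a,b)>0$ for all $b\ne a$. Moreover,*
$$\operatorname{Adj}E=\{(a,g(a))\mid a\in A\}\subseteq\operatorname{Min}_CE.$$

*Proof.* A point of $E$ over $b$ belongs to $(a,g(a))-C$ if and only if it is $(b,g(b))$ and $\delta(a,b)=0$. Interior points of $E$ are neither minimal nor in $\operatorname{Adj}E$. Since $g$ is Lipschitz,
$$T^\flat(E,(a,g(a)))=\Big\{(v,r)\ \Big|\ r\ge\limsup_{t\downarrow0}\frac{g(a+tv)-g(a)}t\Big\}.$$
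This cone meets $-C\setminus\{0\}$ exactly when some direction is steep. Finally, if $\delta(a,b)=0$ and $b\ne a$, then $b-a$ is steep by (2.1). $\square$

The map $a\mapsto(a,g(a))$ is bi-Lipschitz, so it suffices to measure $A$.

**Remark 2.3.** Proposition 3.8 of [11] offers a second test, namely that $IT(E,y)$ contains no line. For our cones it detects no further points: if $0\ne c\in C$ and $-c\in T^\flat(E,y)$, then $e+\mathbb Rc\subseteq IT(E,y)$. Here lines are affine. Excluding only lines through the origin would not imply minimality, as $E=C=\mathbb R^2_+$ and $y=(0,1)$ show.

We denote Hausdorff measure by $\mathcal H^s$. The content $\mathcal H^s_\infty(S)$ is the infimum of $\sum_j(\operatorname{diam}D_j)^s$ over all countable covers $\{D_j\}$ of $S$. For $0<s\le1$, call $S\subseteq\mathbb R^d$ *$s$-thick at $x$* if
$$\limsup_{R\downarrow0}R^{-s}\,\mathcal H^s_\infty(S\cap B(x,R))>0.$$
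"Almost every" refers to Lebesgue measure.

**Lemma 2.4.** *If $S\subseteq\bigcup_jD_j$ and $\sum_j(\operatorname{diam}D_j)^s<\infty$, then almost every point at which $S$ is $s$-thick lies in $\bigcup_j\operatorname{cl}D_j$.*

*Proof.* Let $\rho_j=\operatorname{diam}D_j$, pick $x_j\in D_j$, and let $\mu$ be the sum of the masses $\rho_j^s$ placed at the points $x_j$. This measure is finite and singular, so $\mu(B(x,2R))=o(R^d)$ for almost every $x$. Since $\sum\rho_j^d<\infty$, almost every $x$ lies in only finitely many balls $B(x_j,2\rho_j)$.

Take $x\notin\bigcup_j\operatorname{cl}D_j$ with both properties. For small $R$, every $D_j$ meeting $B(x,R)$ satisfies $2\rho_j\le|x-x_j|<R+\rho_j$, so $x_j\in B(x,2R)$. Hence $\mathcal H^s_\infty(S\cap B(x,R))\le\mu(B(x,2R))=o(R^s)$. $\square$

The next lemma is a variant of Falconer's large intersection principle [7].

**Lemma 2.5.** *Let $O_1,O_2,\dots$ be open sets, each $s$-thick at almost every point of a ball $B$. Then $\mathcal H^s(B\cap\bigcap_kO_k)>0$.*

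*Proof.* We use half-open dyadic cubes $I$, with side length $l(I)$. Fix $I_0\subseteq B$. If the assertion fails, we can cover $I_0\cap\bigcap_kO_k$ by cubes $D_j\subseteq I_0$ with $\sum_j l(D_j)^s<l(I_0)^s$. Call a cube $I\subseteq I_0$ *heavy* if $\sum_{D_j\subseteq I}l(D_j)^s\ge l(I)^s$, and *light* if it lies in no heavy cube. Then $I_0$ is light and each $D_j$ is heavy.

Let $I$ be light. Its maximal heavy subcubes $H_i$ satisfy $\sum l(H_i)^s<l(I)^s$, hence $\sum l(H_i)^d<l(I)^d$. By Lemma 2.4, they cannot cover $O_k\cap\operatorname{int}I$. Thus there are arbitrarily small light cubes with closure in $O_k\cap\operatorname{int}I$.

We obtain light cubes $I_k$ with $l(I_k)\to0$ and $\operatorname{cl}I_k\subseteq O_k\cap\operatorname{int}I_{k-1}$. Their common point lies in some $D_j$. Then $I_k\subseteq D_j$ for large $k$, a contradiction. $\square$

## 3. LOWER BOUNDS FOR THE DETECTED SET

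In this section $E=\operatorname{epi}g$ is an upper set, and $B\subseteq\mathbb R^d$ is an open ball such that
$$(a,g(a))\in\operatorname{Min}_CE\quad\text{for all }a\in B.\tag{3.1}$$
The letter $K$ denotes positive constants depending only on $\sigma$ and, when they are present, on the parameters $s$ and $\varepsilon$. Put
$$B_\sigma(a,t)=\{b\mid\sigma(b-a)<t\},\qquad L(a,t)=\min\{\delta(a,b)\mid\sigma(b-a)=t\}.$$
The function $L(a,\cdot)$ vanishes at $0$, is $(1+\kappa^2)$-Lipschitz, and is nondecreasing by (2.1). For $a\in B$ it is positive on $(0,\infty)$.

For $\tau>0$, let $U_\tau$ be the set of points $a$ having an open neighborhood $O$ with $\operatorname{diam}O<\tau$ and $\min_{\operatorname{bd}O}g>g(a)$. This set is open. Every half-line from $a$ meets $\operatorname{bd}O$. Therefore, for $a\in U_\tau$ and $v\ne0$,
$$\delta(a,a+tv)>t\sigma(v)\quad\text{for some }0<t<\tau/|v|.\tag{3.2}$$
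In particular, $\bigcap_{k}U_{1/k}\subseteq A$. We write $V_\tau=A\cup U_\tau$.

Our first estimate uses minimization over spheres, a device familiar from the study of eikonal equations (cf. [4]).

**Lemma 3.1.** *If $a\in\mathbb R^d$ and $0<2\kappa t<\tau$, then $L(a,t)\le K\,\mathcal H^1_\infty(V_\tau\cap B_\sigma(a,t))$.*

*Proof.* Let $m(r)=\min_{\sigma(b-a)=r}g(b)=g(a)-r+L(a,r)$. Suppose that $0<r<t$ and that $m'(r)$ exists and exceeds $-1$. Let $b$ attain $m(r)$. We show that $b\in V_\tau$.

If $m'(r)>0$, then $m(r')>g(b)$ for some $r'\in(r,t)$. The neighborhood $B_\sigma(a,r')$ shows that $b\in U_\tau$.

Let $-1<m'(r)\le0$, and suppose that $v$ is steep at $b$, with $\sigma(v)=1$. By sublinearity, $\sigma(b+hv-a)=r+\lambda h+o(h)$ as $h\downarrow0$, with $\lambda\le1$. Hence
$$m(r)+m'(r)\lambda h+o(h)\le g(b+hv)=m(r)-h+o(h).$$
This contradicts $m'(r)\lambda\ge m'(r)>-1$. So $b\in A$.

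Thus every $r\in(0,t)$ at which $L(a,\cdot)$ has positive derivative lies in the image of $V_\tau\cap B_\sigma(a,t)$ under the $\kappa$-Lipschitz map $\sigma(\cdot-a)$. Integrating the bounded derivative gives the estimate. $\square$

**Proposition 3.2.** *Under (3.1), either $\mathcal H^1(A\cap B)>0$ or $A\cap B$ is residual in $B$. In particular, $A\cap B$ is uncountable.*

*Proof.* If $\mathcal H^1(A\cap B)=0$, then Lemma 3.1 and the positivity of $L$ show that each open set $U_{1/k}$ is dense in $B$. $\square$

To get more, we locate a definite amount of $V_\tau$ along a path of small defect. Put $K_1=2+\kappa^2$.

**Lemma 3.3.** *There is $k_1\in(0,1]$, depending only on $\sigma$, with the following property. If $0<2\kappa h<\tau$ and $L(a,T)>K_1h$, then there are $b\in B_\sigma(a,T)$ and $I\subseteq V_\tau\cap B_\sigma(a,T+h)$ such that $\mathcal H^1_\infty(I)\ge k_1h$ and*
$$\delta(a,b)\le Kh,\qquad\delta(a,p)\le Kh,\qquad\delta(p,b)\le Kh\quad\text{for all }p\in I.$$

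*Proof.* Starting from $p_0=a$, choose $p_{i+1}$ with $\sigma(p_{i+1}-p_i)=h$ and $\delta(p_i,p_{i+1})=L(p_i,h)$. With $\Delta_i=\sum_{j<i}L(p_j,h)$, we have
$$g(p_i)=g(a)-ih+\Delta_i.\tag{3.3}$$
Let $N\le\infty$ be the first index with $\Delta_N\ge h$. For finite $i\le N$, we have $\delta(a,p_i)\le\Delta_i\le K_1h<L(a,T)$. Hence $p_i\in B_\sigma(a,T)$ and $g(p_i)\ge g(a)-T$. By (3.3), $N$ is finite.

Take $b=p_N$ and $I=V_\tau\cap\bigcup_{i<N}B_\sigma(p_i,h)$. The three defect estimates follow from (2.1).

For $i,j<N$, (3.3) gives $|g(p_i)-g(p_j)|\ge(|i-j|-1)h$. So a set of diameter at most $h$ meets at most $K$ of the balls $B_\sigma(p_i,h)$, $i<N$. If $\{D_j\}$ covers $I$ and all its diameters are at most $h$, Lemma 3.1 yields
$$h\le\sum_{i<N}L(p_i,h)\le K\sum_j\operatorname{diam}D_j.$$
Any other cover has $\sum_j\operatorname{diam}D_j>h$. $\square$

Replacing $g$ by $g(x_0+R\,\cdot)/R$ rescales $A$ and turns $U_\tau$ into $U_{\tau/R}$. After zooming in on a point $x_0\in B$ with any sufficiently small $R$, we may therefore assume
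$$B(0,1)\subseteq B,\qquad\tau>2\kappa.\tag{3.4}$$

**Lemma 3.4.** *Assume (3.1) and (3.4). Let $0<s\le1$, $0<\varepsilon<1$ and $K_2=1+\kappa\big(2+(1-2^{-\varepsilon})^{-1}\big)$. Suppose that sets $D_j$ of diameters $\rho_j$ cover $V_\tau\cap B(0,K_2)$, and that $\sum_j\rho_j^s\le k_1/2$. Then there are countably many $q_m\in B(0,K_2)$ and $h_m\in(0,1)$ such that*
$$B(0,1)\subseteq\bigcup_m\{x\mid\delta(x,q_m)\le Kh_m\},\qquad L(q_m,h_m^\varepsilon)\le Kh_m,\qquad\sum_mh_m^s\le K\sum_j\rho_j^s.$$

*Proof.* Fix $x\in B(0,1)$ and put $q_0=x$. We construct triples $(q_i,h_i,J_i)$, $i\ge1$, by repeated use of Lemma 3.3.

The first application has $a=x$, $T=1$, and any $h\in(0,1]$ with $K_1h<L(x,1)$. Given the $i$th triple, we stop if $L(q_i,h_i^\varepsilon)\le2K_1h_i$. Otherwise we apply the lemma with $a=q_i$, $T=h_i^\varepsilon$ and $h=2h_i$. In each case the output $(b,I)$ defines the next triple by
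$$q_{i+1}=b,\qquad J_{i+1}=\{j\mid D_j\cap I\ne\emptyset\},\qquad h_{i+1}=\max\Big\{h,\sup_{j\in J_{i+1}}\rho_j\Big\}.$$

We check by induction that
$$k_1h_i\le\sum_{j\in J_i}\rho_j,\qquad\text{and hence }h_i\le\tfrac12.\tag{3.5}$$
Indeed, each application then has $h\le1$. As the numbers $h_i$ at least double, the values of $T$ used so far sum to at most $1+(1-2^{-\varepsilon})^{-1}$. So $b$ and $I$ lie in $B(0,K_2)$. Thus the sets $D_j$, $j\in J_{i+1}$, cover $I$, which gives (3.5) for $i+1$.

By doubling and (3.5), the process stops. Call its last triple $(q_x,h_x,J_x)$. Then $L(q_x,h_x^\varepsilon)\le Kh_x$. The bounds $\delta(q_i,q_{i+1})\le Kh_{i+1}$ sum to at most $2Kh_x$. Each $D_j$ with $j\in J_x$ has diameter at most $h_x$ and meets the last set $I$. Hence
$$\delta(x,p)\le Kh_x,\qquad\delta(p,q_x)\le Kh_x\qquad\text{for all }p\in D_j,\ j\in J_x.\tag{3.6}$$

Now make a Vitali selection. Go through the classes $2^{-k-1}<h_x\le2^{-k}$ for $k=1,2,\dots$. In each class, select a maximal family of points whose sets $J_x$ are disjoint from one another and from those selected earlier. The selected family is countable, since the sets $J_x$ are nonempty.

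For every $x'\in B(0,1)$ there is a selected $x$ with $J_{x'}\cap J_x\ne\emptyset$ and $h_{x'}\le2h_x$. By (3.6) and (2.1), $\delta(x',q_x)\le Kh_x$. Finally, since $s\le1$, (3.5) gives $h_x^s\le k_1^{-s}\sum_{j\in J_x}\rho_j^s$. Summing over the selected points finishes the proof. $\square$

**Theorem 3.5.** *Let $C$ be the Lorentz cone and let (3.1) hold. Then $\mathcal H^s(A\cap B)>0$ whenever $0<s\le1$ and $s<(n-2)/2$.*

*Proof.* We first show that $V_\tau$ is $s$-thick at each $x_0\in B$. Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)(d-1)/2\ge s$, and zoom in to obtain (3.4). Consider a cover as in Lemma 3.4 and one of the resulting pairs $(q,h)$. Take $b$ with $|b-q|=\eta:=h^\varepsilon$ and $\delta(q,b)\le Kh$.

Let $x\in B(0,1)\setminus\{q\}$ satisfy $\delta(x,q)\le Kh$. Put $l=|x-q|\le K_2+1$, and let $\theta$ be the angle between $q-x$ and $b-q$. Then
$$l+\eta-|x-b|=\delta(x,q)+\delta(q,b)-\delta(x,b)\le Kh,$$
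and so
$$2l\eta(1-\cos\theta)=(l+\eta)^2-|x-b|^2\le Kh.$$
It follows that $l^2\sin^2\theta\le Kh^{1-\varepsilon}$. Thus $x$ lies within $Kh^{(1-\varepsilon)/2}$ of the line through $q$ and $b$. These points $x$ have total volume at most $Kh^s$.

Since such sets cover $B(0,1)$, we get $1\le K\sum_j\rho_j^s$. Therefore $\mathcal H^s_\infty(V_\tau\cap B(0,K_2))$ has a positive lower bound independent of the zoom. This proves thickness.

Suppose that $\mathcal H^s(A\cap B)=0$. Then every $U_{1/k}$ is $s$-thick throughout $B$. Lemma 2.5 contradicts the inclusion $\bigcap_kU_{1/k}\subseteq A$. $\square$

For a polyhedral cone, the sets in Lemma 3.4 need not be thin tubes. We instead treat the edges of the cone one at a time.

**Theorem 3.6.** *Let $C$ be polyhedral, let $n\ge3$, and let (3.1) hold. Then $\mathcal H^1(A\cap B)>0$.*

*Proof.* Suppose that $\mathcal H^1(A\cap B)=0$. Write $\sigma=\max_i\ell_i$ with finitely many linear forms $\ell_i$. Let $Q$ be the set of points where $Dg$ exists and differs from every $-\ell_i$.

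*Step 1. The set $U_\tau$ is $1$-thick at almost every point of $Q\cap B$.* Given a rational $\theta>0$ and a coordinate vector $w_i$ for each $i$, let $Q'$ be the closed set of points $x$ such that
$$|(g+\ell_i)(x+tw_i)-(g+\ell_i)(x)|\ge\theta|t|\qquad\text{for all }i\text{ and }|t|\le\theta.\tag{3.7}$$
These countably many sets cover $Q$. Zoom in on a density point of $Q'\cap B$. For all sufficiently small zoom radii, (3.4) holds, $Q'$ fills at least half of $B(0,1)$, and (3.7) holds for $|t|\le2$.

Consider a cover as in Lemma 3.4, with $s=1$ and $\varepsilon=1/2$, and a resulting pair $(q,h)$. Split the set $\{x\in Q'\cap B(0,1)\mid\delta(x,q)\le Kh\}$ according to an index $i$ with $\sigma(q-x)=\ell_i(q-x)$. On the $i$th part, $g+\ell_i$ oscillates by at most $Kh$. By (3.7), every line parallel to $w_i$ meets this part in a set of diameter at most $Kh/\theta$. So the whole set has volume at most $Kh/\theta$.

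Summation gives $\theta\le K\sum_j\rho_j$. Hence $V_\tau$ is $1$-thick at the density point. So is $U_\tau$, because $\mathcal H^1(A\cap B)=0$.

*Step 2. Reduction to finitely many directions.* Let $v_k$ be the vertices of the polytope $\{\sigma\le1\}$. The vectors $(v_k,-1)$ generate $-C$, and $T^\flat(E,y)+C\subseteq T^\flat(E,y)$. Consequently, if some direction is steep at $a$, then some $v_k$ is steep at $a$.

Choose $\theta_0\in(0,1)$ smaller than every positive number of the form $1-\ell_i(v_k)$. Define the open sets
$$O_{k,\tau}=\{a\mid\delta(a,a+tv_k)>\theta_0t\ \text{ for some }0<t<\tau/|v_k|\}.$$
Then $\bigcap_{k,j}O_{k,1/j}\subseteq A$. Also $U_\tau\subseteq O_{k,\tau}$ by (3.2).

*Step 3. Each $O_{k,\tau}$ is $1$-thick throughout $B$.* Let $B'\subseteq B$ be a ball of radius $R$. Let $Z$ be the set of differentiability points $x\in B'$ with $1+Dg(x)v_k>0$. By the choice of $\theta_0$, we have $Z\subseteq Q\cup O_{k,\tau}$.

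On almost every line parallel to $v_k$, the defect of a segment oriented by $v_k$ is the integral of $1+Dg\,v_k$. This defect is positive for nontrivial segments in $B'$. Thus almost every such line through $B'$ meets $Z$ in a set of positive length.

Let sets $D_j$ of diameters $\rho_j$ cover $O_{k,\tau}\cap B'$, with $\sum\rho_j<\infty$. By Step 1 and Lemma 2.4, their closures cover almost all of $Z$. By Fubini's theorem, the projections of these closures along $v_k$ cover almost all of a $(d-1)$-dimensional ball of radius $R$. Hence $\sum\rho_j^{d-1}\ge R^{d-1}$. Since $d\ge2$, this gives $\sum\rho_j\ge R$, as required.

Lemma 2.5, applied to the sets $O_{k,1/j}$, now gives $\mathcal H^1(A\cap B)>0$, a contradiction. $\square$

## 4. SHARPNESS OF THE BOUNDS

In this section "periodic" means invariant under $\mathbb Z^d$, which acts on $Y$ through the first factor.

### 4.1. Arbitrary cones

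We build $E$ from sets of the form (segment) $+\,C$. Each segment carries a vector $v\in C$, and these vectors increase in the order of $C$ from one generation to the next. Their directions need not converge: by free disposal, any cluster direction will serve.

**Theorem 4.1.** *For every closed, convex, pointed cone $C$ with nonempty interior, there is a periodic upper set $E$ with $\operatorname{Min}_CE=\operatorname{bd}E$ and $\dim_H\operatorname{Adj}E\le1$.*

*Proof.* For a function $g$ on $\mathbb R^d$, write $G(a,r)=g(a)-r$, and similarly with subscripts and tildes. Put $\alpha_m=2-2^{-m}$.

*Step 1. The inductive data.* Generation $m$ consists of a number $t_m\in(0,1]$ and a periodic family, finite modulo $\mathbb Z^d$, of pairs $\nu=(p,v)\in Y\times C$. Define
$$P^k_\nu=\{p+t(\alpha_me-v)\mid0\le t\le kt_m\}+C,\qquad k=1,2,3.$$
A bounded set meets only finitely many of these sets, because $\varphi$ has bounded sublevel sets on $C$. We require
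$$E_m:=\bigcup_\nu P^1_\nu=\bigcup_\nu P^3_\nu=\operatorname{epi}g_m,\qquad0\le g_m\le1.\tag{4.1}$$
For $m=0$, take $t_0=1$ and $v=0$, and let $p$ range over a periodic grid in $\mathbb R^d\times\{0\}$ so fine that $g_0\le1/2$. Put $\zeta_{-1}=1/2$.

*Step 2. The next generation.* Let $S_m$ be the union of the segments defining the sets $P^1_\nu$. Choose $\rho_m>0$ so small that the closed $3\rho_m$-neighborhood $W_m$ of $S_m$ satisfies
$$\mathcal H_\infty^{1+1/(m+1)}(W_m\cap B(0,m+1))<2^{-m}.\tag{4.2}$$
Put $t_{m+1}=\min\{t_m,\rho_m\}/3$.

For each $y\in\operatorname{bd}E_m$ choose, periodically, a *parent* $\nu=(p,v)$ and a representation
$$y=q+c,\qquad q=p+t'(\alpha_me-v),\qquad0\le t'\le t_m,\qquad c\in C.$$
Set $v_y=v+c/\rho_m$. Since $\varphi(c)\le1$, we have $|v_y|\le M_m$ for some constant $M_m$. For $0\le t\le3t_{m+1}$,
$$y+t(\alpha_me-v_y)=p+(t'+t)(\alpha_me-v)+(1-t/\rho_m)c\in P^2_\nu.\tag{4.3}$$

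Choose positive numbers
$$\eta_m\le\min\Big\{t_{m+1},\ \frac{2^{-m-1}}{M_m+1},\ \frac{\zeta_{m-1}}4\Big\},\qquad\zeta_m\le\eta_mt_{m+1},$$
with $\zeta_m$ so small that, for $t\ge0$ and $c'\in C$,
$$t+\varphi(c')\le2\zeta_m/\eta_m\quad\Longrightarrow\quad t(2+M_m)+|c'|\le\rho_m.\tag{4.4}$$
Put $\tilde g_m=(1-\eta_m)g_m+\eta_m$. Then $\tilde G_m=(1-\eta_m)G_m+\eta_m(1-\varphi)$, and so
$$\tilde G_m(z+c')\le\tilde G_m(z)-\eta_m\varphi(c')\qquad(z\in Y,\ c'\in C).\tag{4.5}$$

Let $p_y=y+\lambda e$ be the point on the graph of $\tilde g_m$ above $y$. Thus $0\le\lambda\le\eta_m$. For $0\le t\le3t_{m+1}$, (4.3) gives $G_m(p_y+t(\alpha_me-v_y))\le-\lambda=G_m(p_y)$. Together with (4.5), this yields
$$\begin{aligned}\tilde G_m\big(p_y+t(\alpha_{m+1}e-v_y)+c'\big)&\le\eta_mM_mt-2^{-m-1}t-\eta_m\varphi(c')\\&\le-\eta_m\big(t+\varphi(c')\big).\end{aligned}\tag{4.6}$$

Generation $m+1$ consists of the pairs $(p_y,v_y)$, with $y$ lying over a periodic grid so fine that $\bigcup_y(p_y+C)\supseteq\{\tilde G_m\le-\zeta_m\}$. By (4.6), the parts of the new sets $P^3$ with $t\ge t_{m+1}$ lie in this union. So the two unions in (4.1) agree. Moreover,
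$$g_m\le\tilde g_m\le g_{m+1}\le\tilde g_m+\zeta_m\le g_m+\eta_m+\zeta_m.$$
Our choices give $\sum_{j>m}(\eta_j+\zeta_j)\le\zeta_m$ for all $m\ge-1$. In particular $g_{m+1}\le1$, which completes the induction. By (4.3), $P^3_{\nu'}\subseteq P^2_\nu$ whenever $\nu$ is the parent of $\nu'$.

*Step 3. The limit.* Let $g=\lim g_m$ and $E=\operatorname{epi}g=\bigcap_mE_m$. Then
$$\tilde g_m\le g\le\tilde g_m+2\zeta_m\le g_m+3\eta_m.\tag{4.7}$$
Suppose that $z\in\operatorname{bd}E$, $c\in C$ and $z-c\in E$. By (4.5) and (4.7), $-2\zeta_m\le\tilde G_m(z)\le-\eta_m\varphi(c)$. Hence $\varphi(c)\le2t_{m+1}$ for all $m$, and $c=0$. So every boundary point is minimal.

*Step 4. Failure of the test.* Let $z\in\operatorname{bd}E$ lie outside $W_m$ for infinitely many $m$. In each generation, the pairs $\nu$ with $z\in P^2_\nu$ form a nonempty finite set, and this property passes to parents. König's lemma gives a branch $(p_m,v_m)_{m\ge0}$ of such pairs. Along it, $v_{m+1}-v_m\in C$.

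Write $(p_{m+1},v_{m+1})=(p_y,v_y)$ with $y=q+c$ as in Step 2. By (4.4), (4.6) and (4.7), we have $|z-p_y|\le\rho_m$, and hence $|z-y|\le2\rho_m$. If $z\notin W_m$, then $|c|>\rho_m$, so $|v_{m+1}-v_m|>1$. Therefore $\varphi(v_m)\to\infty$.

For $t_{m+1}\le t\le t_m$, (4.1) gives $z+t(\alpha_me-v_m)\in E_m$. By (4.7), $G(z-tv_m)\le2t+3\eta_m\le5t$. Since $v_m-v_k\in C$ for $m\ge k$, free disposal yields
$$G(z-tv_k)\le5t\qquad\text{for all }0<t\le t_k.$$
Let $\bar c\in C$ be a cluster point of the unit vectors $v_k/|v_k|$. For all large $k$,
$$\limsup_{t\downarrow0}\frac{G(z-t\bar c)}t\le\frac5{|v_k|}+(\kappa+1)\Big|\bar c-\frac{v_k}{|v_k|}\Big|.$$
The right side tends to zero along a subsequence. So $-\bar c\in T^\flat(E,z)$.

We conclude that $\operatorname{Adj}E\subseteq\bigcup_k\bigcap_{m\ge k}W_m$. By (4.2), this set is $\mathcal H^s$-null for every $s>1$. $\square$

### 4.2. The Lorentz cone

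Now let $\sigma=|\cdot|$. A *ray* of $g$ is a segment from $x$ to $b\ne x$ with $\delta(x,b)=0$. It *crosses* $[\gamma-R,\gamma+R]$ if $g(x)=\gamma+R$ and $g(b)=\gamma-R$. We say that a periodic $1$-Lipschitz function $g$ is *generated by* $S\subseteq\mathbb R^d$ if $S$ is periodic, has a finite number $\#S$ of points modulo $\mathbb Z^d$, and
$$g(x)=\min_{q\in S}\{g(q)+|x-q|\}\qquad\text{for all }x.$$

**Lemma 4.2.** *Let $g$ be generated by $S$, and let $\gamma\in\mathbb R$, $0<T\le R$ and $0<\varepsilon\le1$. For every small $r>0$ there are $N\subseteq\{g=\gamma\}$ and a function $g'$ generated by $S'=S\cup N$, with defect $\delta'$, such that:*

(i) *$g-r\le g'\le g$, and $\#S'=O(r^{(1-d)/2})$ as $r\downarrow0$;*

(ii) *no ray of $g'$ crosses $[\gamma-R,\gamma+R]$;*

(iii) *if $\operatorname{dist}(x,S)\ge T$, $\operatorname{dist}(x,S')\ge9r/\varepsilon^2$, and $v$ is the unit direction of a ray of $g'$ from $x$, then $\delta'(x,x+tv)\le\varepsilon t$ for $0\le t\le T$.*

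*Proof.* (i) Let $M$ be the set of midpoints of the rays of $g$ crossing $[\gamma-R,\gamma+R]$. For $p\in M$, choose a unit vector $v_p$ with $g(p+tv_p)=\gamma-t$ for $|t|\le R$. Any $q\in M$ satisfies $|q-p\pm Rv_p|\ge R$, and therefore
$$|\langle q-p,v_p\rangle|\le|q-p|^2/(2R).$$

Split $M\cap[0,1)^d$ into finitely many parts of diameter at most $R/2$, on each of which $v_p$ stays within $1/4$ of a fixed unit vector. On such a part, orthogonal projection along that vector shrinks distances by a factor of at most $2$. Hence $M$ has a periodic $w$-dense subset $N$ with $\#N=O(w^{1-d})$. Take $r<R$ and $w=\sqrt{Rr/2}$, and set
$$g'=\min\{g,\ \gamma-r+\operatorname{dist}(\cdot,N)\},$$
with $g'=g$ if $M$ is empty. This function is generated by $S'$ and satisfies (i).

(ii) Suppose that a ray of $g'$ from $x$ to $b$ crosses the interval. Since $r<R$, we have $g(b)=\gamma-R$, and then $g(x)=\gamma+R$. So its midpoint $p$ belongs to $M$. Choose $q\in N$ with $|q-p|\le w$. As $|b-q|\ge R$, the parallelogram law gives $|x-q|^2\le R^2+2w^2$. Thus
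$$g'(x)\le\gamma-r+R+w^2/R<\gamma+R,$$
a contradiction.

(iii) Follow the ray to its end, and continue to a point $q\in S'$ attaining the minimum that defines $g'$ there. Since $g'$ is $1$-Lipschitz, the two segments are aligned. Thus $q=x+lv$ and $\delta'(x,x+tv)=0$ for $t\le l$.

Only the case $l<T$ remains. Then $q\in N\setminus S$ and $g'(x)=\gamma-r+l$. For $b=q+Rv_q$, the inequality $g'(x)\le g(b)+|x-b|$ gives $l+R-|x-b|\le r$. Hence
$$lR\,|v-v_q|^2=(l+R)^2-|x-b|^2\le4Rr.$$
For $l<t\le T$, compare $x+tv$ with $q+(t-l)v_q$, where $g$ equals $\gamma-t+l$. Since $l\ge9r/\varepsilon^2$, we obtain
$$\delta'(x,x+tv)\le r+t|v-v_q|\le t\big(r/l+2\sqrt{r/l}\big)\le\varepsilon t.\qquad\square$$

**Theorem 4.3.** *For the Lorentz cone in $\mathbb R^n$, there is a periodic upper set $E$ with $\operatorname{Min}_CE=\operatorname{bd}E$ and $\dim_H\operatorname{Adj}E\le(n-2)/2$, such that $T(E,y)\cap(-C)=\{0\}$ holds for only countably many $y\in E$.*

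*Proof.* *Step 1. Construction.* Enumerate the nondegenerate compact intervals with rational endpoints as $I_0,I_1,\dots$, and let $4R_m$ be the length of $I_m$. Start with $S_0=\mathbb Z^d$, $g_0=\operatorname{dist}(\cdot,S_0)$, $t_0=R_0$ and $\zeta_0=1$. We write $\delta_m$ for the defect of $g_m$, and $W_m=\{x\mid\operatorname{dist}(x,S_m)<t_m\}$.

Suppose that $g_m$, generated by $S_m$, and positive numbers $t_m\le R_m$ and $\zeta_m$ are given. Choose $\gamma_m\notin g_m(S_m)$ with $[\gamma_m-R_m,\gamma_m+R_m]\subseteq I_m$. Choose $\lambda_m>0$ such that every point of $S_m$ is at distance at least $\lambda_m$ from the other points of $S_m$ and from $\{g_m=\gamma_m\}$. Fix $0<\varepsilon_m\le2^{-m}$ with $\varepsilon_mt_m\le\zeta_m/2$.

Apply Lemma 4.2 with these data and $T=t_m$ to obtain $g_{m+1}$ and $S_{m+1}$. Put $t_{m+1}=9r_m/\varepsilon_m^2$, taking $r=r_m$ so small that
$$t_{m+1}\le\min\{R_{m+1},t_m/2\},\qquad r_m<\zeta_m/2,\qquad2\sqrt{r_m}<\lambda_m,$$
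$$\#S_{m+1}\cdot t_{m+1}^{(d-1)/2+1/(m+1)}\le2^{-m}.\tag{4.8}$$

If $x\notin W_m\cup W_{m+1}$, $|v|=1$ and $\delta_{m+1}(x,x+t_{m+1}v)=0$, then Lemma 4.2 gives
$$\delta_m(x,x+t_mv)<\zeta_m,\qquad\delta_{m+1}(x,x+tv)<2\varepsilon_mt\quad(t_{m+1}\le t\le t_m).\tag{4.9}$$
The pairs $(x,v)$ with $x\notin W_m\cup W_{m+1}$ and $|v|=1$ that violate (4.9) form a compact set modulo $\mathbb Z^d$. We can therefore choose $\zeta_{m+1}>0$ so that (4.9) still holds under the weaker condition $\delta_{m+1}(x,x+t_{m+1}v)\le\zeta_{m+1}$.

By compactness again, there is $\theta_m>0$ such that no periodic $1$-Lipschitz function within $\theta_m$ of $g_{m+1}$ has a ray crossing $[\gamma_m-R_m,\gamma_m+R_m]$. We require the later choices to satisfy $\sum_{j>m}r_j\le\min\{r_m,\theta_m\}$.

Let $g=\lim g_m$ and $E=\operatorname{epi}g$. Any ray of $g$ would contain a ray crossing one of the chosen intervals. So $g$ has no rays, and $\operatorname{Min}_CE=\operatorname{bd}E$.

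*Step 2. The adjacent cone.* Suppose that $x\notin W_m$ for all large $m$. For these $m$, the compact sets
$$\{v\mid|v|=1,\ \delta_m(x,x+t_mv)\le\zeta_m\}$$
are nonempty, because $S_m$ generates $g_m$. They decrease by (4.9). A vector $v$ in their intersection satisfies
$$\delta(x,x+tv)\le2\varepsilon_mt+r_m\le3\varepsilon_mt\qquad(t_{m+1}\le t\le t_m),$$
so it is steep. Hence $A\subseteq\bigcap_k\bigcup_{m\ge k}W_m$. By (4.8), this set is $\mathcal H^s$-null for every $s>(d-1)/2$.

*Step 3. The contingent cone.* Let $x\notin\bigcup_mS_m$. Then $\operatorname{dist}(x,S_m)\ge\s\sqrt{r_m}$ for infinitely many $m$. Otherwise, nearest points $q_m\in S_m$ would eventually satisfy $|q_m-q_{m+1}|<2\sqrt{r_m}<\lambda_m$. They would then be eventually constant, and so equal to $x$.

For each such $m$, the function $g_m$ has a ray of length $\sqrt{r_m}$ from $x$. Its defect for $g$ is at most $2r_m$. A cluster point $v$ of the unit directions of these rays gives $(v,-1)\in T(E,(x,g(x)))\cap(-C)$. Thus only graph points over the countable set $\bigcup_mS_m$ can pass the contingent test. $\square$

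## 5. APPLICATIONS TO EPIDERIVATIVES

Let $X$ be a Banach space, $\Phi:X\rightrightarrows Y$, $(x_0,y_0)\in\operatorname{gph}\Phi$ and $(u,v)\in X\times Y$. Put $\operatorname{epi}\Phi=\{(x,y)\mid y\in\Phi(x)+C\}$.

**Definition 5.1** (see [11]). The set $E''(x)$ consists of all $y$ for which there are $t_k,r_k\downarrow0$ with $t_k/r_k\downarrow0$, and $(x_k,y_k)\to(x,y)$, such that
$$(x_0,y_0)+t_k(u,v)+\tfrac12t_kr_k(x_k,y_k)\in\operatorname{epi}\Phi.$$
The generalized second-order asymptotic contingent epiderivative is $D''_g\Phi(x_0,y_0,u,v)(x)=\operatorname{Min}_CE''(x)$.

The section $E''(x)$ is closed and stable under adding $C$. It is therefore an upper set whenever it has a minimal point. By Remark 2.3, the points detected by Proposition 3.8 of [11] are exactly those of $\operatorname{Adj}E''(x)$.

**Theorem 5.2.** *Fix a closed, convex, pointed cone $C\subseteq\mathbb R^n$ with nonempty interior, $n\ge2$. Consider all data for which $D''_g\Phi(x_0,y_0,u,v)(x)$ contains a nonempty relatively open subset of $\operatorname{bd}E''(x)$.*

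(i) *The set $\operatorname{Adj}E''(x)$ is always uncountable, and for some data it has Hausdorff dimension at most $1$.*

(ii) *If $C$ is polyhedral and $n\ge3$, its least possible dimension is $1$.*

(iii) *If $C$ is the Lorentz cone, its least possible dimension is $\min\{1,(n-2)/2\}$. For some data, only countably many points pass the test with $T$ in place of $T^\flat$.*

*All the examples can be chosen with $X=\mathbb R^2$, $(u,v)\ne0$, and $\Phi$ nonempty-valued and Lipschitz in the Hausdorff distance.*

*Proof.* The lower bounds are Proposition 3.2 and Theorems 3.5 and 3.6.

For the examples, let $E=\operatorname{epi}g$ be given by Theorem 4.1 or Theorem 4.3. Choose $b>\sup|g|$ and put $\hat g=\min\{g,b-\sigma\}$. Its epigraph $\hat E$ is an upper set.

Over the nonempty open set $\Omega=\{g<b-\sigma\}$, the sets $E$ and $\hat E$ coincide. Minimality is a local property by (2.1), and so are both tests. For $a\notin\Omega$, we have $a\ne0$ and $\hat g(2a)\le\hat g(a)-\sigma(a)$, so $(a,\hat g(a))$ is not minimal. Thus $\operatorname{Min}_C\hat E$ is the graph of $g$ over $\Omega$. Every point passing either test for $\hat E$ also passes it for $E$.

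The function $\psi=\hat g-b+\sigma$ is Lipschitz with compact support. Hence
$$f(\lambda,a)=b\lambda-\sigma(a)+\lambda\psi(a/\lambda)\quad(\lambda>0),\qquad f(0,a)=-\sigma(a),$$
is Lipschitz and positively homogeneous. Define $\Phi(x_1,x_2)=\operatorname{epi}f(|x_2|,\cdot)$. This map is Lipschitz, and its values are upper sets. So $\operatorname{epi}\Phi=\operatorname{gph}\Phi$ is a closed cone, invariant under translations in $x_1$.

Take $(x_0,y_0)=(0,0)$ and $(u,v)=((1,0),0)$. Definition 5.1 then gives $E''(x)=\Phi(x)$ for every $x$. In particular, $E''((0,1))=\hat E$. $\square$

**Remark 5.3.** (i) Nonconvexity is essential in Section 4. Suppose that $g$ is convex and $v$ is steep at $a$. Then $g(a-tv)\ge g(a)+t\sigma(v)$, so the graph point over $a-tv$ is not minimal for any $t>0$. Thus, for convex $E$, condition (3.1) implies $B\subseteq A$.

(ii) For general cones that are neither polyhedral nor linear images of the Lorentz cone, we have not determined the least dimension. Theorem 5.2 places it in $[0,1]$.
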